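# Conditional Limits of Languages for Interpretability of Tree-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A declarative language for interpretability should be model agnostic and efficient to evaluate. Ideally, it should also express every query that has these two properties. We give conditional proofs that for decision trees no such language exists.

We assume commitments with near-exponential security, subexponentially secure non-interactive witness-indistinguishable proofs, and a standard derandomization hypothesis. Under these assumptions, such a language exists if and only if propositional logic has a p-optimal proof system, which is conjectured to be false. The equivalence holds even if the language only has to cover the tractable queries of the first-order interpretability logic FOIL. If subexponentially secure succinct randomized encodings also exist, then languages with explicit time bounds fail without any conjecture on proof systems, even when allowed time $2^{(\log N)^{1.01}}$ on trees of size $N$. Unconditionally, time $N^{O(\log N)}$ suffices for decision trees, and polynomial time suffices for perceptrons with unary weights.

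## 1 Introduction

Questions about the behavior of machine learning models are too varied for each to receive its own algorithm. Barceló, Pérez and Subercaseaux [4] therefore proposed to state them in a query language. They introduced a first-order logic over partial instances, later named FOIL [1], and proved its existential fragment tractable over tree-based models and perceptrons.

The search for the right language has continued since. Full FOIL is NP-hard over decision trees [1], and in fact hard for every level of the polynomial hierarchy [3]. Later proposals express more explanations and are evaluated with SAT solvers [2, 3]. The natural endpoint of this search would be a language with the following properties.

- **Effective syntax**: The expressions can be listed by an algorithm, and one evaluator runs all of them.
- **Model agnosticism**: Answers depend only on the function that a model computes.
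- **Tractability**: Each fixed expression is evaluated in polynomial time.
- **Completeness**: Every model-agnostic query that can be answered in polynomial time is expressible.

Consider a bank that judges loans with a decision tree. Model agnosticism prevents the bank from changing the outcome of an audit by submitting an equivalent tree. Completeness guarantees that the auditor never has to leave the language to ask a feasible question. Since equivalence of decision trees is easy to test, one may expect all four properties to be attainable.

This is the analogue for models of the question of Chandra and Harel [6] and Gurevich [14] on a logic for polynomial time. Otto [24] answered it positively for bisimulation-invariant queries. Chen and Flum [7] showed that one particular candidate logic for finite structures works exactly when p-optimal proof systems exist. Closest to our setting, Grohe et al. [11] give a logic that expresses all polynomial-time model-agnostic queries on a restricted class of neural networks. Their logic inspects the network, so it also expresses queries that are not model agnostic.

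We formalize the four properties (Section 2) and state our hardness assumptions (Section 3). Our main results (Section 4) apply to every possible language. Under the assumptions, the four properties are compatible over decision trees exactly when a p-optimal proof system exists. If none exists, every tractable language misses a tractable query that is *a single FOIL sentence*. Under one further cryptographic assumption, languages that come with explicit time bounds are incomplete whether or not such a proof system exists. We close with two settings in which completeness is attainable unconditionally (Section 5). Full proofs are in the appendix.

## 2 Models, Queries and Languages

**Models.** A model $\mathcal M$ represents a function $\{0,1\}^n\to\{0,1\}$. Its size $|\mathcal M|$ is the length of its encoding, which includes $n$ in unary. A *free binary decision diagram* (FBDD) is a binary decision diagram in which no path tests a feature twice. A *decision tree* is an FBDD whose graph is a tree. A *unary perceptron* accepts $x$ when $w\cdot x+b\ge0$, where the integers $w_i,b$ are written in unary.

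**Queries.** A *query* is a yes/no property of Boolean functions, so it is model agnostic by definition. It is *tractable* over a class of models if it can be decided in polynomial time from any model in the class.

FOIL is first-order logic over the partial instances $\{0,1,\bot\}^n$, with two predicates. The predicate $x\subseteq y$ says that $y$ agrees with $x$ wherever $x$ is defined, and $\mathrm{Positive}(x)$ says that $x$ is a full instance accepted by the model. Of the constants allowed in [4] we use only three: the all-ones instance $\mathbf 1$, and $\mathbf 1^1,\mathbf 1^2$, where $\mathbf 1^i$ has $1$ in position $i$ and $\bot$ elsewhere. A *FOIL query* is one defined by a fixed sentence with these constants.

**Definition 1 (Language).** *A language over a class of models is a computable sequence of deterministic algorithms $B_1,B_2,\dots$, each deciding some query over the class. These are the queries it* expresses. *The language is*

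- tractable *if every $B_e$ runs in polynomial time;*
- complete *if it expresses every query that is tractable over the class;*
- clocked with bound $h$ *if every $B_e$ runs in time $a_e\,h(|\mathcal M|)$, with $a_e$ computable from $e$.*

One should think of $B_e$ as the evaluator applied to the $e$-th expression. Nothing else is assumed about the syntax.

**Proof systems.** A *proof system* is a polynomial-time function $P$ whose range is the set of propositional tautologies. A system $P^*$ is *p-optimal* if for every system $P$ there is a polynomial-time $F$ with $P^*(F(u))=P(u)$ for all $u$. No such system is believed to exist [18].

## 3 Selected hardness assumptions

If P = NP, one can compute the first shortest tree equivalent to a given one, and a complete tractable language follows as in Section 5. Some assumption is therefore unavoidable.

Two distributions are *$\lambda$-close* if no circuit of size $2^{\lambda^{0.99}}$ distinguishes them with advantage above $1/100$. Security conditions below are required for all large $\lambda$. Circuits have fan-in two, and a *wire* is an input or a gate.

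**(A1) Commitments.** There are circuits $\mathrm{Com}_\lambda(b;r)$ with at most $\lambda$ wires, constructible in time $\mathrm{poly}(\lambda)$, such that $\mathrm{Com}_\lambda(0;r)\ne\mathrm{Com}_\lambda(1;r')$ for all $r,r'$. For uniform $r$, commitments to $0$ and to $1$ are $\lambda$-close.

**(A2) Witness-indistinguishable proofs.** There are a randomized prover and a deterministic verifier for satisfiability of circuits $\Psi$, running in time $\mathrm{poly}(\lambda,|\Psi|)$, with no interaction or setup. Proofs made from a witness are always accepted, and unsatisfiable circuits have no accepted proof. If $|\Psi|\le2^\lambda$, the proofs made from any two witnesses are $\lambda$-close.

**(A3) Derandomization.** Some problem in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$.

**(A4) Succinct randomized encodings.** There is a randomized algorithm $\mathrm{Enc}$, running in time $\mathrm{poly}(\lambda)$, that takes a program $G$ of length at most $\lambda$, a bound $T\le2^\lambda$ and a bit $b$. There is also a deterministic algorithm $\mathrm{Dec}$ that is given $G,T$ and runs in time $\mathrm{poly}(\lambda,T)$. If $G(b)$ halts within $T$ steps, then $\mathrm{Dec}$ always recovers $G(b)$ from $\mathrm{Enc}(G,T,b)$. If $G$ halts within $T$ steps without reading $b$, then the encodings of $0$ and $1$ are $\lambda$-close.

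By Impagliazzo and Wigderson [16], (A3) lets us compute in time $\mathrm{poly}(s)$ a *pseudorandom list for size $s$*. This is a list of strings on which every circuit of size $s$ accepts with frequency within $1/100$ of its acceptance probability.

Our proofs use the assumptions only as stated, and each has a standard candidate. For (A1), take a public key and a ciphertext of error-free Ring-LWE encryption [22], which has quasi-linear circuits and is conjectured to have near-exponential security. For (A2) and (A4), any subexponential security suffices after rescaling $\lambda$. Such proofs are built from the decisional linear assumption in [12]. Such encodings are built from indistinguishability obfuscation and injective pseudorandom generators in [17].

## 4 Complexity Results

**Theorem 1.** *Assume (A1)–(A3). The following are equivalent.*

*(a) Decision trees have a complete tractable language.*

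*(b) Some tractable language over decision trees expresses every FOIL query that is tractable over FBDDs.*

*(c) There is a p-optimal proof system.*

Thus, if (A1)–(A3) hold and (c) fails, no effective fragment of FOIL with a polynomial-time evaluator covers all tractable FOIL queries. Adding new operators does not help.

*Proof sketch.* We construct functions that contain two commitments, and for which every small FBDD reveals an opening of one of them to $1$. The query asks which one opens. It is tractable because an attached proof certifies that at most one does, unless a given tautology $\varphi$ is false. If $\varphi$ were false, both commitments could open to $1$ undetectably, and no model-agnostic evaluator could answer correctly. Observing correct answers is therefore a proof of $\varphi$, and these proofs form a p-optimal system. The converse follows Chen and Flum [7]. □

The usual definition of a logic for polynomial time also asks that a polynomial time bound be computable from each expression. Every such language is clocked with bound $2^{(\log N)^{1.01}}$, so the next theorem applies to it.

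**Theorem 2.** *Assume (A1)–(A4). For every language over decision trees that is clocked with bound $2^{(\log N)^{1.01}}$, there is a query that is tractable over all FBDDs and that the language does not express.*

*Proof sketch.* The functions now have a small tree, which reveals the answer, and a large tree, which reveals no opening. They also contain an encoded program that releases the answer after a long computation, which is affordable when the input is large. The program first tests the evaluator on small trees and withholds the answer if the evaluator is correct. A correct evaluator would give the same answers on the large trees, and so break the encoding. Hence the test always fails, the answer is always released, and the query is tractable. □

Several ideas here come from earlier work. Proving "the statement holds or a trapdoor exists" is due to Feige, Lapidot and Shamir [10], and its link with optimal proof systems appears in [15, 19]. Using randomized encodings as time locks is due to Bitansky et al. [5]. Our self-reference is in the spirit of Messner [23].

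The main difficulty specific to our setting is that trees cannot compute cryptographic functions, and that they have canonical forms in quasi-polynomial time. Lemma 2 fits the required hardness between polynomial and quasi-polynomial size.

## 5 Towards completeness

A *canonical form* maps each model to an equivalent one that depends only on its function. Running all explicitly time-bounded polynomial algorithms on the canonical form gives a complete language. Classical algorithms [9, 13] then yield the following.

**Theorem 3.** *Unconditionally, decision trees have a complete language in which every expression is evaluated in time $N^{O(\log N)}$, and unary perceptrons have a complete tractable language. In both cases the time bounds are computable from the expression.*

Under (A1)–(A4), the explicit time bound needed for completeness over trees therefore lies between $2^{(\log N)^{1.01}}$ and $2^{O(\log^2N)}$. The theorems also separate trees from unary perceptrons, two classes usually regarded as interpretable.

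## 6 Future work

The missing queries are artificial. They rule out a final language, but a useful one may still exist. We do not know whether the query in Theorem 2 can be chosen in FOIL, or whether subexponential security suffices in (A1). Our results do not address perceptrons with binary weights or multilayer perceptrons.

## Broader Impact

These results are theoretical. They limit claims of completeness for auditing tools and do not affect the correctness of existing ones.

## Appendix

Throughout, $t$ is an integer above a sufficiently large absolute constant $t_0$, and
$$k=t^3,\qquad R=t^{13},\qquad \sigma=Rk=t^{16},\qquad \lambda=t^{18}.$$
We use $K\in\{4t^4,4t^5\}$ and put $D=RK/4$, so that $D$ is $t^{17}$ or $t^{18}$. Note that $\lambda^{0.99}=t^{17.82}$.

### A. Functions whose small diagrams reveal a witness

Fix a circuit $C$ with at most $10\lambda$ wires. We first turn $C$ into a covering problem with a gap, in the spirit of [20].

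Write one constraint per gate, saying that its value is correct, and one saying that the output is $1$. Divide the constraints evenly into $k$ blocks. Two partial assignments are *compatible* if they agree wherever both are defined.

- A *piece* is a pair $(j,v)$, where $v$ assigns the wires mentioned in block $j$ and satisfies that block. An *item* is a piece or one of $K+1$ extra symbols called *jokers*.
- A *pattern* is a joker or a pair $(j,p)$, where $j$ is a block and $p$ assigns at most $K$ wires. A piece $(j,v)$ *matches* $(j,p)$ if $v$ extends $p$. A joker matches only itself.
- A *test* is a set of at most $K$ patterns that contains no pairwise compatible patterns $(1,p_1),\dots,(k,p_k)$.
- An item *covers* a test if it matches none of its patterns. A *cover* is a set of items such that each test is covered by one of them.

There are $2^{O(\lambda/k)}=2^{O(t^{15})}$ items. We encode tests by strings of $O(K^2\log t)$ bits. Validity of an encoding is decidable in time $2^K\mathrm{poly}(t)$, and invalid strings stand for the empty test.

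**Lemma 1.** *The jokers form a cover, and so do the $k$ pieces induced by a satisfying assignment of $C$. From any cover of size at most $K$, a satisfying assignment can be computed in time $2^K\mathrm{poly}(t)$.*

*Proof.* Every test omits a joker. If all $k$ pieces of a satisfying assignment matched patterns of one test, those patterns would be pairwise compatible, which is forbidden.

Let $\mathcal A$ be a cover of size at most $K$. Suppose it contains no $k$ pairwise compatible pieces, one from each block. For every incompatible pair of pieces in $\mathcal A$, choose a wire on which they disagree. Restrict each piece to the fewer than $K$ wires chosen for pairs containing it, and keep the jokers of $\mathcal A$.

Incompatible pieces give incompatible patterns, so the resulting set is a test. Every item of $\mathcal A$ matches its own pattern, so this test is not covered, a contradiction. Exhaustive search therefore finds $k$ compatible pieces, one per block. Their union satisfies all constraints. □

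We now define a function $g$ on $2^\sigma$ features. There are $R$ *teams*, and team $r$ has a *player* $(r,A)$ for each item $A$. The features are the following.

- Every two players of different teams have a *duel* feature, whose value names the winner.
- Every team has $K+1$ *slots* of $\sigma$ bits. The content of a slot names one of the $2^\sigma$ features.
- Every team $r$ has an *address*, consisting of $O(K^2\log t)$ groups of $2K+1$ bits. The majorities of the groups encode a test $u_r$ and a slot number $s_r$, read modulo $K+1$.
- All remaining features are *spare*.

An address has $O(t^{15}\log t)\le\sigma$ bits. Only $2^{O(t^{15})}$ features are not spare, so more than $2D$ are spare.

Team $r$ is the *champion* if every player $(r,A)$ such that $A$ covers $u_r$ wins all its duels. Every team has such a player, so there is at most one champion. If $r$ is the champion, $g$ returns the value of the feature named in its slot $s_r$. If there is no champion, $g$ returns $0$.

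**Lemma 2.**

1. *Given a cover of size $\kappa$, a decision tree for $g$ can be built in time $2^{O(R\kappa+\sigma)}$.*
2. *A DNF for $g$ with pairwise disjoint terms can be built in time $2^{O(\sigma)}$.*
3. *Given an FBDD for $g$ with $m<2^D$ nodes, a satisfying assignment of $C$ can be found in time $\mathrm{poly}(m,2^\sigma)$.*

*Proof.* (1) Consider the $R\kappa$ players whose items belong to the cover. While two undefeated ones lie in different teams, query their duel. Each query defeats a player, so after at most $R\kappa$ queries all undefeated players lie in one team $r$. A champion has a player from the cover that wins all its duels. Hence only $r$ can be the champion.

Read the address of $r$ and the selected slot, using at most $2\sigma$ queries. Then check the required duels one by one, rejecting at the first loss, and finally read the named feature. This last stage adds $O(2^\sigma)$ nodes to each branch. Features already known are never queried again.

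(2) Form a term for each choice of a team, of all bits of its address, and of the content of its selected slot. Add literals saying that the required duels are won and that the named feature is $1$. Discard inconsistent terms. There are at most $R\,2^{2\sigma}$ terms. Terms of one team differ in the address or in the slot. Terms of different teams are disjoint because the champion is unique.

(3) We use the usual path-merging argument for read-once programs [25]. Let $d$ be least with $2^d>m$, so that $d\le D$ and $2^d\le2m$. Follow all paths from the root for $d$ steps. Either some path $\alpha$ reaches a leaf, or two distinct paths $\alpha,\alpha'$ of length $d$ reach the same node.

Let $W$ be the set of features tested on this path or pair of paths, so $|W|\le2D$. A duel concerns two teams, and an address bit or slot bit concerns one. Thus some team $r$ is concerned by at most $4D/R=K$ features of $W$. Let $\mathcal A$ consist of the items $A$ such that $(r,A)$ plays a duel in $W$. Then $|\mathcal A|\le K$, so by Lemma 1 it suffices to show that $\mathcal A$ is a cover.

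Suppose a test $u$ is not covered by $\mathcal A$. Choose a slot $s$ of team $r$ that is disjoint from $W$. For any feature $x$, define a partial assignment $\gamma_x$ outside $W$ as follows.

- Make the address of $r$ encode $(u,s)$. This is possible because each group has at least $K+1$ bits outside $W$.
- Write the name of $x$ in slot $s$.
- Let every player $(r,A)$ with $A$ covering $u$ win all its duels. These duels lie outside $W$, because $A\notin\mathcal A$.

Every instance $y$ extending $\gamma_x$ satisfies $g(y)=y_x$.

If $\alpha$ reaches a leaf, take a spare $x\notin W$. Then $g$ is not constant on the extensions of $\alpha$, a contradiction.

Otherwise, take the feature $x$ at which $\alpha$ and $\alpha'$ first diverge. Extend $\alpha\cup\gamma_x$ and $\alpha'\cup\gamma_x$ to instances $y,y'$ that agree outside $W$. The diagram is free, so no feature of $W$ is tested from the common node onward. Hence $g(y)=g(y')$, although $y_x\ne y'_x$. This is again a contradiction. □

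### B. Models that carry a header

A *header* is a string $H$ encoding a tuple $(t,K,c_0,c_1,w)$. Here $c_0,c_1$ have the output length of $\mathrm{Com}_\lambda$, and $w$ is arbitrary. An *opening* of $H$ is a pair $(\beta,r)$ with $c_\beta=\mathrm{Com}_\lambda(1;r)$. Openings are the satisfying assignments of a circuit with at most $10\lambda$ wires. Let $g_H$ be the function of Appendix A for this circuit.

Put $n_H=(2^\sigma+|H|)^{d_0}$. The absolute constant $d_0$ is large enough that $H$ can be parsed, and $g_H$ evaluated, in $O(n_H)$ steps of a Turing machine.

For $n\ge n_H$ we define a function $f_{H,n}(a,b,x)$ of two bits $a,b$ and $x\in\{0,1\}^n$. Its restriction to given values of $a,b$ is called *slice* $ab$.

| Slice | $f_{H,n}(a,b,x)=1$ exactly when |
|---|---|
| 00 | $x=1^j0^{n-j}$ for some $0\le j\le n$ |
| 01 | $x$ is the indicator vector of a set $\{i,j,i+j\}\subseteq\{1,\dots,n\}$ |
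| 10 | $x=H10\cdots0$ |
| 11 | $g_H$ accepts the first $2^\sigma$ bits of $x$ |

A function of $n+2$ features *carries* $H$ if it equals $f_{H,n}$ after a renumbering of its last $n$ features. Slice 00 determines the renumbering, so a function carries at most one header.

**Lemma 3.**

1. *From $H$, $n$ and an opening, a tree for $f_{H,n}$ can be built in time $\mathrm{poly}(n)$. We call it the* small tree.
2. *From $H$ and $n$ alone, a tree for $f_{H,n}$ can be built in time $\mathrm{poly}(n)\,2^{O(D)}$. We call it the* large tree.
3. *Given an FBDD $\mathcal M$, one can decide in polynomial time whether it carries a header, and find that header. If it does and $|\mathcal M|<2^D$, one can also find an opening in polynomial time.*

*Proof.* The first three slices have $O(n^2)$ positive instances, and hence trees with $O(n^3)$ nodes. For the last slice, apply Lemma 2(1) to the two covers of Lemma 1. We have $Rk=\sigma$ and $R(K+1)\le8D$, which proves (1) and (2).

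On FBDDs, fixing features and counting positive instances take polynomial time, and positive instances can be listed in output-polynomial time [8]. Equivalence with a DNF with disjoint terms is therefore decidable in polynomial time: check that all completions of each term are positive, and compare the total counts.

For (3), check that slice 00 has $n+1$ positive instances forming a chain, and renumber the features accordingly. Check that slice 10 has one positive instance, read $H$ from it, and check $n\ge n_H$. Then test equivalence with $f_{H,n}$, which has a disjoint DNF of size $\mathrm{poly}(n)$ by Lemma 2(2). The opening is obtained by applying Lemma 2(3) to slice 11. □

**Lemma 4.** *Let $\Pi$ be a property of pairs $(H,n)$ that is decidable in nondeterministic time $O(n)$ from the word $H10\cdots0$ of length $n$. Then "the function carries a header $H$ with $(H,n)\in\Pi$" is a FOIL query.*

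*Proof.* Identify the subsets of the last $n$ features with the partial instances $z\subseteq\mathbf 1$ satisfying $\mathbf 1^1\not\subseteq z$ and $\mathbf 1^2\not\subseteq z$. Inclusion is $\subseteq$, and single features are the minimal nonempty sets.

A set $X$ is positive in slice $ab$ if and only if some $y$ satisfies three conditions: $\mathrm{Positive}(y)$ holds, $y$ begins with $ab$, and $z\subseteq y\leftrightarrow z\subseteq X$ holds for all sets $z$. The second condition is expressed with $\mathbf 1^1$ and $\mathbf 1^2$. Thus FOIL simulates monadic second-order logic (MSO) over the last $n$ features, with one predicate on sets for each slice.

We use Lynch's theorem [21]: every set of words recognized in nondeterministic linear time is MSO-definable over word structures with addition on positions. The sentence states the following.

1. The positive sets of slice 00 form a maximal chain. This defines a linear order, and so identifies the features with $1,\dots,n$.
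2. The relation "$l>i$, $l>j$, and $\{i,j,l\}$ is positive in slice 01" obeys the recursive definition of $i+j=l$ from the successor relation. Every positive set of that slice arises from such a triple.
3. Slice 10 has exactly one positive set. It spells $H10\cdots0$ for a header with $n\ge n_H$ and $(H,n)\in\Pi$.
4. For every set $Y$, it is positive in slice 11 if and only if $g_H$ accepts its first $2^\sigma$ bits.

The first two conditions are directly expressible, and they provide addition. The properties of words in the last two are decidable in nondeterministic linear time, by the choice of $d_0$. Lynch's theorem therefore expresses them. □

### C. Proof of Theorem 1

Clearly (a) implies (b). We prove the other two implications as separate lemmas.

**Lemma 5.** *Under (A1)–(A3), (b) implies (c).*

*Proof.* Let $(B_e)$ be the language in (b). We take $K=4t^5$, so that $D=\lambda$. Headers have $w=(u,\varphi,\pi)$, where $u$ is a string, $\varphi$ is a propositional formula, and $\pi$ is a proof in the sense of (A2) for the statement
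$$\Psi:\quad\text{$c_0$ or $c_1$ is a commitment to 0, or $\varphi$ has a falsifying assignment.}$$

*The queries.* For a proof system $P$, let $Q_P$ ask whether the function carries such a header and satisfies all of the following:

- $n\ge|H|^d$;
- $P(u)=\varphi$;
- $\pi$ is accepted;
- $c_1$ is a commitment to $1$.

For a large enough constant $d$ depending on $P$, this is a FOIL query by Lemma 4.

It is also tractable over FBDDs. All conditions but the last are checked in polynomial time, using Lemma 3. If they hold, $\varphi$ is a tautology, so at most one of $c_0,c_1$ is a commitment to $1$. If $|\mathcal M|\ge2^\lambda$, decide the last condition by trying all coins of the commitment. Otherwise find an opening $(\beta,r)$ by Lemma 3 and answer $\beta$.

*An experiment.* Consider a tuple $(e,u,\varphi,1^t,1^n,1^\tau)$ such that $B_e$ is produced within $\tau$ steps and
$$e,\ |u|,\ |\varphi|,\ n,\ 2^\sigma\ \le\ \tau\ \le\ 2^{t^{17}}.$$
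For $\beta\in\{0,1\}$, experiment $E_\beta$ proceeds as follows.

1. Draw a commitment $c_\beta$ to $1$ and a commitment $c_{1-\beta}$ to $0$.
2. Produce $\pi$, using the coins of $c_{1-\beta}$ as the witness. This determines $H$. Fail if $n<n_H$.
3. Build the small tree for $f_{H,n}$ from the opening of $c_\beta$.
4. Succeed if $B_e$ outputs $\beta$ on this tree within $\tau$ steps.

Success is computed from the coins by a circuit of size $\mathrm{poly}(\tau)$, with an exponent independent of the tuple. The tuple *passes* if $E_0$ and $E_1$ both succeed on every string of the pseudorandom list for that size. This is decidable in polynomial time.

**Claim 1.** *There is $t_1$ such that $\varphi$ is a tautology whenever a tuple with $t\ge t_1$ passes.*

*Proof of Claim 1.* If the tuple passes, both experiments succeed with probability at least $0.99$. Suppose $\varphi$ has a falsifying assignment. Modify $E_\beta$ in two steps.

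First, use this assignment as the witness for $\pi$. By (A2), applied for each fixing of the commitments and their coins, the success probability changes by at most $0.01$. The coins of $c_{1-\beta}$ are now unused. Second, make $c_{1-\beta}$ a commitment to $1$. By (A1), the probability again changes by at most $0.01$. Both steps are valid for large $t$, since the distinguishers have size $\mathrm{poly}(\tau)=2^{O(t^{17})}$.

Each modified experiment succeeds with probability at least $0.97$. They generate their headers in the same way, so we may run them on the same commitments, coins and proof. The two small trees then compute the same function $f_{H,n}$. Since $B_e$ decides a query, it cannot answer $0$ on one and $1$ on the other. The success probabilities thus sum to at most $1$, a contradiction. □

*The proof system.* Let $P^*$ map each passing tuple with $t\ge t_1$ to its formula $\varphi$. It also accepts truth-table proofs, and maps all other strings to a fixed tautology. By Claim 1, $P^*$ is a proof system.

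Let $P$ be any proof system. By (b), some $B_e$ decides $Q_P$ on trees in polynomial time. Given $u$, put $\varphi=P(u)$ and take the least $t$ with $2^{t^{16}}\ge|u|$. For long $u$ we have $t\ge t_1$ and $2^\sigma\le|u|^2$, and all sampled headers have length $\mathrm{poly}(|u|)$.

Take $n$ to be a fixed power of $|u|$ that exceeds both $n_H$ and $|H|^d$ for these headers. Take $\tau=|u|^{d'}$, with the constant $d'$ large enough to meet the lower bounds on $\tau$ and to let $B_e$ finish on the small trees. Then $\tau\le2^{d't^{16}}\le2^{t^{17}}$ for long $u$.

On every tree generated by $E_\beta$, the value of $Q_P$ is $\beta$. So the tuple passes, and it is computable from $u$ in polynomial time. The finitely many short $u$ are mapped to truth-table proofs. Hence $P^*$ is p-optimal. □

**Lemma 6.** *Unconditionally, (c) implies (a).*

*Proof.* Let $P^*$ be p-optimal. Let $A$ be an algorithm on trees with an explicit polynomial time bound. Equivalence of trees is decidable in polynomial time. We can therefore construct, in time polynomial in $s$, a formula $\theta_{A,s}$ that is a tautology exactly when $A$ gives equal answers on all equivalent trees of size at most $s$.

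An expression is a pair $(A,F)$ of algorithms with explicit polynomial time bounds. Let $s^*\in\mathbb N\cup\{\infty\}$ be the supremum of the $s$ such that $P^*(F(1^j))=\theta_{A,j}$ for all $1\le j\le s$. The expression asks whether the function has a tree of size at most $s^*$ that $A$ accepts.

To evaluate it on $\mathcal M$, check the proofs for $j\le|\mathcal M|$. If all are correct, return $A(\mathcal M)$, which agrees with $A$ on every equivalent tree of size at most $s^*$. Otherwise we have found $s^*$, and we examine all trees of size at most $s^*$. Their number is a constant for a fixed expression, so the language is tractable.

If $A$ decides a query, every $\theta_{A,s}$ is a tautology. Some proof system then accepts $1^s$ as a proof of $\theta_{A,s}$. By p-optimality there is an $F$ with $s^*=\infty$, and $(A,F)$ expresses that query. □

### D. Proof of Theorem 2

Let $(B_e)$ be the language, with constants $a_e$. We take $K=4t^4$, so that $D=t^{17}$, and put $T=2^D$. Call $(e,t)$ *admissible* if $t\ge\max(e,t_1)$ and both $B_e$ and the unary expansion of $a_e$ are computed within $t$ steps. The constant $t_1$ is chosen large enough for the estimates below, all of which are uniform in $e$.

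We define programs $G_{e,t}$ together with a sampling procedure. Headers have $w=(e,Z,\pi)$, where $\pi$ is a proof for the following statement $\Psi$:

> Either, for some bit $\beta'$, $Z$ is a possible output of $\mathrm{Enc}(G_{e,t},T,\beta')$ and $c_{1-\beta'}$ is a commitment to 0, or both $c_0$ and $c_1$ are commitments to 0.

The sampler $S_\beta$ draws a commitment $c_\beta$ to $1$, a commitment $c_{1-\beta}$ to $0$, and $Z=\mathrm{Enc}(G_{e,t},T,\beta)$. It produces $\pi$ from the coins of $Z$ and $c_{1-\beta}$. It outputs the small tree for $f_{H,n_H}$ built from the opening of $c_\beta$.

Here $|H|=\mathrm{poly}(t)$, so the tree has size $2^{O(\sigma)}$. For admissible $(e,t)$, the answer of $B_e$ on this tree is computed from the coins by a circuit of size $2^{O(\sigma^{1.01})}$. This is at most $s=2^{\lceil t^{16.5}\rceil}$.

The program $G_{e,t}(b)$ runs $S_0$ and $S_1$ on every string of the pseudorandom list for size $s$, and applies $B_e$ to the resulting trees. We say that $B_e$ *passes* if it always answers $\beta$ on the trees from $S_\beta$. If $B_e$ passes, the program outputs $0$ without reading $b$. Otherwise it outputs $b$.

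The sampler needs the text of $G_{e,t}$ but never runs it. Kleene's recursion theorem therefore gives a single program with inputs $e,t,b$ that behaves as described, and $G_{e,t}$ is obtained by fixing $e$ and $t$. For admissible $(e,t)$, it has length at most $\lambda$ and halts within $\mathrm{poly}(s)\le T$ steps.

**Claim 2.** *For every admissible $(e,t)$, the algorithm $B_e$ does not pass. In particular, $G_{e,t}(b)=b$.*

*Proof of Claim 2.* Suppose it passes. Then it answers $\beta$ on the output of $S_\beta$ with probability at least $0.99$. It gives the same answer on the large tree for $f_{H,n_H}$, which is computed from $H$ alone. So a circuit of size $2^{O(D^{1.01})}=2^{O(t^{17.17})}$ distinguishes the headers of $S_0$ and $S_1$ with advantage at least $0.98$.

However, five changes turn the first distribution of headers into the second.

| Change | Justification |
|---|---|
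| Make $c_0$ a commitment to 0 | (A1), as its coins are unused |
| Prove $\Psi$ from the coins of $c_0$ and $c_1$ | (A2) |
| Make $Z$ an encoding of 1 | (A4), as its coins are unused and $G_{e,t}$ does not read $b$ |
| Prove $\Psi$ from the coins of $Z$ and $c_0$ | (A2) |
| Make $c_1$ a commitment to 1 | (A1), as its coins are unused |

Each reduction adds only $\mathrm{poly}(t)$ gates, so its size stays below $2^{t^{17.82}}$. The total advantage is at most $0.05$, a contradiction. □

Let $Q$ ask whether the function carries a header of the above form with $(e,t)$ admissible, $\pi$ accepted and $\mathrm{Dec}(Z)=1$.

We show that $Q$ is tractable over FBDDs. All conditions but the last are checked in polynomial time, using Lemma 3. Suppose they hold. If $|\mathcal M|\ge T$, run $\mathrm{Dec}$, which takes time polynomial in $|\mathcal M|$.

Otherwise, find an opening $(\beta,r)$ by Lemma 3. The statement $\Psi$ is true because $\pi$ is accepted, and $c_\beta$ is not a commitment to $0$. So the first alternative of $\Psi$ holds with $\beta'=\beta$. By Claim 2, $\mathrm{Dec}(Z)=G_{e,t}(\beta)=\beta$, and we answer $\beta$ without decoding.

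Finally, suppose some $B_e$ decides $Q$ on trees, and choose $t$ with $(e,t)$ admissible. By Claim 2, $Q$ has value $\beta$ on every output of $S_\beta$. Hence $B_e$ passes, contradicting Claim 2. □

### E. Proof of Theorem 3

It suffices to compute canonical forms within the stated time. Any algorithm applied to a canonical form decides a query, and an algorithm that already decided a query keeps its answers.

*Decision trees.* We use the procedure of Ehrenfeucht and Haussler [9]. A leaf has rank $0$. A node has the larger rank of its two children, plus one if their ranks are equal. A tree of size $N$ has rank at most $\log N$, and fixing a feature does not increase rank.

Define $\mathrm{Find}(f,r)$ as follows. If $f$ is constant, return a leaf. Otherwise, if $r>0$, take the first unfixed feature $i$ and bit $b$ for which $\mathrm{Find}(f|_{x_i=b},r-1)$ succeeds. Return a node testing $i$, with that tree on branch $b$ and $\mathrm{Find}(f|_{x_i=1-b},r)$ on the other branch. Fail if $r=0$, if no such pair exists, or if the last call fails.

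By induction, the procedure succeeds exactly when $f$ has a tree of rank at most $r$. The number of calls satisfies
$$c(n,r)\le1+2n\,c(n-1,r-1)+c(n-1,r),$$
and is therefore $(n+1)^{O(r)}$. Constancy is tested on the input tree in polynomial time. The output for the least successful $r$ depends only on $f$, and is computed in time $N^{O(\log N)}$.

*Unary perceptrons.* Let $(w,b)$ represent $f$. Consider the polyhedron of triples $(\mu,c,v)$ satisfying
$$|c|\le\mu,\quad |v_i|\le\mu,\quad v\cdot x+c\ge1\ \text{ if } f(x)=1,\quad v\cdot x+c\le-1\ \text{ if } f(x)=0.$$
It depends only on $f$. It contains a point with $v=2w$, $c=2b+1$ and $\mu=O(N)$.

A linear function can be optimized over the positive, or the negative, instances by dynamic programming on the partial sums of $w\cdot x$. This gives a polynomial-time separation algorithm. By the equivalence of separation and optimization [13], the lexicographically least triple is computable in polynomial time.

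Multiply its $c$ and $v$ by $n+1$ and round each coordinate to the nearest integer, breaking ties upward. Rounding changes the value on any instance by at most $(n+1)/2$, while the margin is at least $n+1$. The result represents $f$, depends only on $f$, and has weights of magnitude $O(nN)$. □
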